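# ON THE RATE OPTIMALITY OF MAXIMUM LIKELIHOOD ESTIMATES IN FAMILIES OF UNIMODAL DENSITIES ON THE LINE

Claude

*Autonomous unpublished manuscript*

Let $\mathscr H$ be a family of unimodal densities on the line. Suppose that $\mathscr H$ has an envelope satisfying two polynomial integrability conditions, or that it lies in a location-scale invariant unimodal family whose likelihood is bounded at one sample. We prove that if some estimate has squared Hellinger risk $O(n^{-\beta})$ uniformly on $\mathscr H$, where $0<\beta<1$, then so has the maximum likelihood estimate. The same is true of the rate $(\log n)/n$. No smoothness, convexity or bracketing condition is imposed. Counterexamples show that, under the envelope condition, the statement extends neither to the rate $1/n$ nor to the plane.

*AMS 2020 subject classifications.* Primary 62G07; Secondary 62C20, 62G20.

*Key words and phrases.* Unimodal density, maximum likelihood, minimax risk, Hellinger metric, metric entropy, Gaussian width, location-scale invariance.

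**1. Introduction.** Reiss [11] gave conditions under which maximum likelihood estimates (m.l. estimates) are consistent in an arbitrary family of unimodal densities lying below a fixed function. We ask whether they are also as accurate as the family permits.

Rates are known for particular families, such as the log-concave and the $s$-concave densities (Kim and Samworth [7], Doss and Wellner [6]). The general rate theorems rest on entropy with bracketing or on similar uniform conditions (Birgé and Massart [3], Wong and Shen [16], van de Geer [14]). Example (4.4) of [11] already shows the difficulty: a small metric ball of unimodal densities need not fit into a small bracket. Metric entropy alone suffices for the estimates which Le Cam [9] and Birgé [2] constructed from tests, but in general families it does not suffice for m.l. estimates (see [3]). For piecewise monotone densities, Baraud and Birgé [1] obtain risk bounds for another substitute, the $\rho$-estimate.

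We show that on the line no substitute is needed to attain the rate. Let $R_n$ be the minimax squared Hellinger risk of a unimodal family $\mathscr H$ satisfying the envelope condition (1.1). Then every m.l. estimate $\hat f_n$ fulfills
$$\sup_{f\in\mathscr H}E_fh^2(\hat f_n,f)\le C\Big(\sum_{j\ge0}2^{j/2}R_{2^jm}+\frac{\log m}{m}\Big)\qquad(m\ge3,\ n\ge Cm),$$
where $C$ depends only on the constants in (1.1). If $\mathscr H$ lies in a location-scale invariant unimodal family whose likelihood is bounded at a single sample, the envelope is not needed. In particular, the inequality holds for every family of log-concave densities.

In Section 2 we bound the local Gaussian width of $\mathscr H$ by its minimax risks (see (2.7)). The use of Fano's inequality on local packings goes back to [2] and to Yang and Barron [17]; see Shrotriya and Neykov [13] for bounded convex families. That argument needs control of density ratios, which we obtain from the shape of the densities in (2.4).

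Section 3 proves a likelihood ratio inequality of the kind given in [16], with the Gaussian width in place of the bracketing integral (see (3.3)). The width thus plays the part which it has in Gaussian least squares (Chatterjee [4]). The main tool is a comparison of a Poisson process with the output of a queue.

Section 4 contains the main theorems, (4.1) and (4.2), and four examples. They show that the bracketing theorems do not yield the result, that neither the series nor the logarithm can be dropped from the inequality above, and that the result is false in the plane.

We use the following notation. A density is a function $g:\mathbb R\to[0,\infty]$ with Lebesgue integral one; versions are not identified. It is unimodal iff $\mathbb R$ splits into a left interval on which it is non-decreasing and a right interval on which it is non-increasing. We put $g^{(n)}(\mathbf x)\equiv\prod_{i\le n}g(x_i)$ and $h^2(f,g)\equiv\int(\sqrt f-\sqrt g)^2$, and write $\mathrm{KL}(f,g)$ for the Kullback–Leibler divergence. Balls and diameters refer to $h$, and $\mathscr H(f,t)\equiv\{g\in\mathscr H\mid h(f,g)\le t\}$. The symbols $P_f$ and $E_f$ refer to independent observations with density $f$, and denote outer probability and outer expectation where necessary.

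(1.1) Let $k\ge2$, $0<a\le1$ and $A\ge1$. A family $\mathscr H$ of densities is *of type* $(k,a,A)$ iff the following two conditions hold. For each $g\in\mathscr H$ the line splits into at most $k$ intervals on which $g$ is monotone. There is a measurable $\psi$ with $g\le\psi$ for all $g\in\mathscr H$ and
$$\int_{|y|>1/t}\psi(y)\,dy\le At^a,\qquad \int_x^{x+t}\psi(y)\,dy\le At^a\qquad(x\in\mathbb R,\ 0<t\le1).$$

For unimodal families $k=2$. The modes need not be known, and $\psi$ may be unbounded.

(1.2) A map $\hat f_n:\mathbb R^n\to\mathscr H$ is an *approximate m.l. estimate* iff, for almost all $\mathbf x$, its likelihood is at least $n^{-1}\sup_{g\in\mathscr H}g^{(n)}(\mathbf x)$.

Such maps exist for $n\ge2$ whenever the supremum is finite almost everywhere, as it is under (1.1). They include all m.l. estimates and need not be measurable.

(1.3) Let $R_n(\mathscr H)\equiv\inf_T\sup_{f\in\mathscr H}E_fh^2(T,f)$, where $T$ ranges over all measurable density estimates based on $n$ observations. Let
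$$\Gamma_m(\mathscr H)\equiv\sum_{j\ge0}2^{j/2}R_{2^jm}(\mathscr H)+\frac{k\log m}{m}.$$

(1.4) A *standard rate* is a sequence $r_n=n^{-\beta}(\log n)^\gamma$ with $0<\beta<1$ and $\gamma\in\mathbb R$, or with $\beta=1$ and $\gamma\ge1$.

In Sections 2 and 3, $\mathscr H$ is of type $(k,a,A)$. Unless otherwise stated, $c$ and $C$ are positive constants which depend at most on $a$ and $A$ and may change from line to line.

**2. The metric background.** Let $\xi$ be the isonormal Gaussian process on $L_2(\mathbb R)$. The Gaussian width $w(\mathscr K)$ of a family $\mathscr K$ of densities is the supremum of $E\max_{g\in\mathscr K'}\xi(\sqrt g)$ over its finite subsets $\mathscr K'$, with $w(\emptyset)=0$. We recall three known results.

(2.1) (Sudakov and Dudley; see [15], Sections 7.4 and 8.1.) A subset of $\mathscr K$ with mutual distances greater than $\delta$ has at most $\exp(Cw(\mathscr K)^2/\delta^2)$ elements. If $\mathscr K$ is covered by $N_i$ balls of radius $2^{-i}\delta$ for each $i\ge0$, and $N_0=1$, then $w(\mathscr K)\le C\sum_i2^{-i}\delta\sqrt{\log N_i}$.

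(2.2) (Talagrand; see [15], Sections 8.5 and 8.6.) Let $\mathscr K$ have diameter $d$. Let $(Y_g)_{g\in\mathscr K}$ have continuous paths and satisfy $Ee^{t(Y_g-Y_{g'})}\le e^{\sigma^2t^2h^2(g,g')}$ for all real $t$. Then $S\equiv\sup_{g,g'}(Y_g-Y_{g'})$ exceeds $C\sigma(w(\mathscr K)+td)$ with probability at most $2e^{-t^2}$ for each $t\ge0$. Hence
$$\log Ee^S\le C(1+\sigma w(\mathscr K)+\sigma^2d^2).$$

(2.3) (Dedecker and Gouëzel [5], Theorem 2.) Let $(Q_i)$ be a stationary, irreducible, aperiodic Markov chain on a countable space. Suppose that some set of states has a common transition law and a return time with an exponential moment. Let $\chi$ be bounded with $E\chi(Q_0)=0$. Then, for all finite sequences $(v_i)$,
$$P\Big(\Big|\sum v_i\chi(Q_i)\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{C\sum v_i^2}\Big),$$
and consequently $E\exp\sum v_i\chi(Q_i)\le\exp(C\sum v_i^2)$. Here $C$ depends only on the chain and on $\chi$.

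The next lemma splits a Hellinger ball into a moderate number of classes, each of which has a step function as a majorant.

(2.4) LEMMA. *Let $n\ge3$, $n\delta^2\ge k\log n$ and $g_0\in\mathscr H$. Then $\mathscr H(g_0,\delta)$ splits into at most $\exp(Cn\delta^2)$ classes $\mathscr K$ with the following property. There are a union $\Omega$ of at most $Ck\log n$ disjoint bounded intervals and a function $u:\Omega\to(0,\infty)$ such that*

(a) *on each of these intervals $u$ is constant, and the $g\in\mathscr K$ are monotone in a common direction and satisfy $g\le u$;*

(b) $\int_{\Omega^c}\psi\le C\delta^2$;

(c) $\int_\Omega(u/8-g)_+\le C\delta^2$ *for all $g\in\mathscr K$.*

PROOF. We attach a label to each $g\in\mathscr H(g_0,\delta)$. A class will consist of the densities with a given label.

Put $M\equiv\lceil n^{1/a}\rceil$ and divide $[-M,M)$ into half-open cells of length $1/M$. Fix at most $k-1$ points which separate the intervals of monotonicity of $g$. Delete every cell whose distance from one of these points is at most $1/M$, and let $\Omega$ be the union of the remaining cells. Each point deletes at most four consecutive cells. Thus $\Omega$ has at most $k$ components $I$, and $\int_{\Omega^c}\psi\le5Ak/n$, which gives (b). If $x\in\Omega$, then $g$ is monotone on $[x-1/M,x+1/M]$, so that $g(x)\le M$.

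Let $t_j\equiv2^j/(Mn)$ for $0\le j\le J$, where $J\le C\log n$ is the first index with $t_J\ge M$. Let $\nu_j$ be the measure with Lebesgue density $t_j1\{g_0\le t_j/2\}$, and put
$$e_{I,j}\equiv\lceil n\,\nu_j(I\cap\{g>t_j\})\rceil .$$
The label of $g$ consists of $\Omega$, the direction of monotonicity on each $I$, and the integers $e_{I,j}$.

If $y\ge2y'\ge0$, then $y\le12(\sqrt y-\sqrt{y'})^2$. Summing a geometric series, we obtain
$$\sum_j\nu_j\{g>t_j\}\le2\int_{\{g>2g_0\}}g\le24\delta^2 .$$
Hence $\sum e_{I,j}\le24n\delta^2+k(J+1)\le Cn\delta^2$. There are at most $2^{r+s}$ vectors of $r$ nonnegative integers with sum at most $s$. There are at most $(2M^2+1)^{2k}2^k$ choices of $\Omega$ and of the directions. So the number of labels is at most $\exp(Cn\delta^2)$.

Now fix a label. If the direction on $I=[x_0,x_1)$ is non-increasing, put
$$E_{I,j}\equiv\{x\in I\mid\nu_j([x_0,x])\le e_{I,j}/n\}.$$
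In the other case use $[x,x_1)$ in place of $[x_0,x]$. This interval depends only on the label. It contains $I\cap\{g>t_j\}$ for every $g$ of the class, and $\nu_j(E_{I,j})\le e_{I,j}/n$. On $I$ define
$$u\equiv\max\{t_0,\ \max_j2t_j1_{E_{I,j}}\}.$$
The sets $E_{I,j}$ cut $I$ into at most $J+2$ intervals. If $x\in I$ and $g(x)>t_0$, then $t_j<g(x)\le2t_j$ for some $j$, and so $g(x)\le u(x)$. This proves (a).

At a point where $u=2t_j$ and $u/4>g_0$, we have $g_0<t_j/2$. Therefore
$$\int_\Omega(u/4-g_0)_+\le2Mt_0+\sum_{I,j}\nu_j(E_{I,j})\le C\delta^2 .$$
Finally, $(u/8-g)_+\le\frac12(u/4-g_0)_++(g_0/2-g)_+$, and the last term has integral at most $6\delta^2$. This proves (c). ∎

The classes of (2.4) and their nonempty subsets will be called $(n,\delta)$-*blocks*. Given a block $\mathscr K$, fix $g_1\in\mathscr K$ and define
$$p\equiv\max\{g_1,u/8\}\ \text{ on }\Omega,\qquad p\equiv\psi\ \text{ on }\Omega^c,\qquad z\equiv\int p,\qquad q\equiv p/z .$$

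(2.5) COROLLARY. *We have $g_1\le p$ and $1\le z\le1+C\delta^2$. Every $g\in\mathscr K$ satisfies $g\le8p$ and $h(g,q)\le C\delta$.*

PROOF. The pointwise bounds and the bound on $z$ follow from (a)–(c). Moreover $h^2(g_1,q)\le2-2z^{-1/2}\le z-1$ and $h(g,g_1)\le2\delta$. ∎

Put $\rho_m\equiv R_m(\mathscr H)+k(\log m)/m$.

(2.6) PROPOSITION. *Let $m\ge3$, $\delta^2\ge64\rho_m$ and $g_0\in\mathscr H$. Then $\mathscr H(g_0,\delta)$ is covered by at most $\exp(Cm\delta^2)$ balls of radius $\delta/2$ with centers in $\mathscr H$.*

PROOF. Since $h\le\sqrt2$, we may assume $\delta\le3$. Consider $L\ge2$ elements of one $(m,\delta)$-block with mutual distances greater than $\delta/2$. By (2.5) each of them satisfies
$$\mathrm{KL}(g,q)\le\int(g-q)^2/q\le(1+\sqrt{8z})^2h^2(g,q)\le C\delta^2 .$$
By Fano's inequality, any estimate misses one of these densities by more than $\delta/4$ with probability at least $1-(Cm\delta^2+\log2)/\log L$. If this number were at least $1/2$, we would have $R_m(\mathscr H)\ge\delta^2/32$, contrary to the assumption. Hence $\log L\le Cm\delta^2$.

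By (2.4), a subset of the whole ball with mutual distances greater than $\delta/2$ therefore has at most $\exp(Cm\delta^2)$ elements. A maximal such subset provides the centers. ∎

(2.7) THEOREM. *For every density $f$, every $m\ge3$ and every $t>0$,*
$$w(\mathscr H(f,t))\le C\sqrt m\,\big(t^2+\Gamma_m(\mathscr H)\big).$$

PROOF. We may assume that $\Gamma_m(\mathscr H)<\infty$ and that $\mathscr H(f,t)$ contains some $g_0$. It is then contained in $\mathscr H(g_0,2t)$. Put $\delta_l\equiv2^{1-l}t$, and let $m_l$ be the smallest number of the form $2^jm$, $j\ge0$, with $64\rho_{m_l}\le\delta_l^2$.

By repeated use of (2.6), $\mathscr H(g_0,2t)$ is covered by at most $\exp(C\sum_{l<i}m_l\delta_l^2)$ balls of radius $\delta_i$. By (2.1) its width is at most
$$C\sum_i\delta_i\sum_{l<i}\sqrt{m_l}\,\delta_l\le C\sum_l\sqrt{m_l}\,\delta_l^2 .$$
The terms with $m_l=m$ contribute at most $C\sqrt m\,t^2$. If $m_l=2^jm$ with $j\ge1$, then $\delta_l^2<64\rho_{2^{j-1}m}$. For a given $j$ these terms therefore contribute at most $C\sqrt{2^jm}\,\rho_{2^{j-1}m}$. It remains to note that $\sum_{j\ge0}2^{j/2}\rho_{2^jm}\le C\Gamma_m(\mathscr H)$. ∎

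For slow rates we shall use a crude bound.

(2.8) PROPOSITION. *For $\delta\le1/2$, $\mathscr H$ is covered by at most $\exp(C'\delta^{-1}\log^2(1/\delta))$ balls of radius $\delta$, where $C'$ depends only on $k$, $a$ and $A$.*

PROOF. Take $M$, $\Omega$ and $t_0$ as in the proof of (2.4), with $n=\lceil\delta^{-2}\rceil$. On $\Omega\cap\{g\ge t_0\}$ round $g$ down to one of the levels $t_0(1+\delta)^j$, and elsewhere replace it by zero. This moves $\sqrt g$ by at most $C'\delta$ in $L_2$.

There are at most $C\delta^{-1}\log(1/\delta)$ levels, none above $M$, and each upper level set consists of at most $k$ intervals in $[-M,M]$. Shrink these intervals to a grid of mesh $\delta^2/M$. This changes the function by at most $2k\delta^2$ in $L_1$, and hence its square root by at most $\sqrt{2k}\,\delta$ in $L_2$. Counting the possible endpoints and rescaling $\delta$ gives the assertion. ∎

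**3. Likelihood ratios.** A sum over a Poisson process is not subgaussian, because the points may cluster. For monotone summands the clusters can be removed by passing the points through a queue (Lindley [10]). The strong approximation of Komlós, Major and Tusnády [8] serves a similar purpose, but with an error of order $\log n$ on each interval of (2.4). In the following lemma the error has an exponential moment which is bounded independently of the intensity.

(3.1) LEMMA. *Let $\theta>0$. Let $\Pi$ be a homogeneous Poisson process with intensity measure $\mu$ on a bounded interval $I$, and put $\bar\Pi(\varphi)\equiv\sum_{x\in\Pi}\varphi(x)-\int\varphi\,d\mu$. Let $\Phi$ be the set of non-decreasing functions $I\to[0,1]$, and fix $\varphi_1\in\Phi$. On an enlarged probability space there are a random continuous linear functional $Y$ on $L_2(\mu)$ and a random variable $V$ such that*

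(a) *almost surely, $\bar\Pi(\varphi-\varphi_1)\le Y(\varphi-\varphi_1)+V$ for all $\varphi\in\Phi$;*

(b) $Ee^{Y(\varphi)}\le\exp(C_\theta\int\varphi^2d\mu)$ *for all $\varphi\in L_2(\mu)$;*

(c) $Ee^{\theta V}\le C_\theta$.

*The constant $C_\theta$ depends only on $\theta$.*

PROOF. After rescaling, $\mu$ is Lebesgue measure and $I$ has endpoints $0$ and $\tau$. If $\tau<3$, take $Y=0$ and $V=\Pi(I)+\tau$. Otherwise put $m\equiv\lfloor\tau\rfloor-1$. Extend the functions of $\Phi$ by $0$ to the left of $I$ and by $1$ to the right. For $1\le i\le m$ let
$$N_i\equiv\Pi((i-1,i]),\qquad v_i(\varphi)\equiv\int_i^{i+1}\varphi .$$
Put $v_0\equiv0$ and $N_*\equiv\Pi((m,\tau])$. Extend $N_1,\dots,N_m$ to a sequence $(N_i)_{i\in\mathbb Z}$ of independent Poisson variables with mean one.

Put $\kappa\equiv6\theta$ and choose an integer $b$ with $e^\kappa-1<b\kappa$. Define
$$W_i\equiv\sup_{j\ge0}\sum_{l=i-j+1}^{i}(N_l-b),\qquad Q_i\equiv W_{i-1}+N_i,\qquad D_i\equiv\min\{Q_i,b\}.$$
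Since $Ee^{\kappa(N_l-b)}<1$, the maximal inequality for supermartingales gives $P(W_i\ge y)\le e^{-\kappa y}$. We have $W_i=(Q_i-b)_+$, so that $N_i=D_i+W_i-W_{i-1}$. By stationarity $ED_i=1$.

The recursion $Q_{i+1}=(Q_i-b)_++N_{i+1}$ shows that $(Q_i)$ is a stationary, irreducible, aperiodic Markov chain. The states $0,\dots,b$ have a common transition law. If the return time to this set, starting at time $0$, exceeds $j$, then $N_1+\dots+N_j>jb$. This has probability at most $\exp(j(e^\kappa-1-b\kappa))$. Thus (2.3) applies to
$$Y(\varphi)\equiv\sum_{i=1}^m(D_i-1)v_i(\varphi).$$
Since $\sum v_i(\varphi)^2\le\int\varphi^2d\mu$, we obtain (b).

Summation by parts gives
$$\sum_{i=1}^m(N_i-1)v_i=Y(\varphi)+W_mv_m-\sum_{i=1}^mW_{i-1}(v_i-v_{i-1}).$$
For $\varphi\in\Phi$ we have $0=v_0\le v_1\le\dots\le v_m\le1$. Moreover $\varphi\le v_i$ on $(i-1,i]$ and $\int\varphi\,d\mu\ge\sum v_i$. Hence
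$$\bar\Pi(\varphi)\le Y(\varphi)+W_m+N_* .$$

For a lower bound put $\omega_i\equiv\varphi_1(i+1)-\varphi_1(i-1)$ and $\omega_i'\equiv v_i(\varphi_1)-v_{i-1}(\varphi_1)$. Then $\varphi_1\ge v_i(\varphi_1)-\omega_i$ on $(i-1,i]$, and $\int\varphi_1d\mu\le\sum v_i(\varphi_1)+2$. Hence
$$\bar\Pi(\varphi_1)\ge Y(\varphi_1)-2-\sum\omega_iN_i-\sum\omega_i'W_{i-1}.$$
So (a) holds with
$$V\equiv2+W_m+N_*+\sum\omega_iN_i+\sum\omega_i'W_{i-1}.$$

The weights are nonnegative and not random, with $\sum\omega_i\le2$ and $\sum\omega'_i\le1$. Thus $V-2$ is a combination, of total weight at most $5$, of copies of $W_0$ and of Poisson variables with mean at most $2$. By convexity,
$$Ee^{\theta V}\le e^{2\theta}\max\{Ee^{5\theta W_0},\exp(2e^{5\theta})\}.$$
Since $5\theta<\kappa$, this proves (c). ∎

(3.2) PROPOSITION. *Let $\mathscr K$ be an $(n,\delta)$-block, and let $q$ be as in (2.5). There is a Lebesgue measurable function $\Lambda$ on $\mathbb R^n$ such that $g^{(n)}\le q^{(n)}\Lambda$ for all $g\in\mathscr K$ and*
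$$\log\int\Lambda^2q^{(n)}\le C\big(n\delta^2+\sqrt n\,w(\mathscr K)\big).$$

PROOF. For a finite configuration $\mathbf x$ of points put
$$S(\mathbf x)\equiv\sup_{g\in\mathscr K}\sum_{x_i\in\Omega}\frac{g-g_1}{p}(x_i),\qquad S'(\mathbf x)\equiv\sup_{g\in\mathscr K}\sum_{x_i\in\Omega}\frac{g-g_1}{u}(x_i).$$
Both functions are Lebesgue measurable. Indeed, let $\mathbf x$ range over a product of intervals from (2.4)(a). For positive weights $c_i$, the function $\sup_g\sum c_ig(x_i)$ is monotone in each $x_i$, hence Lebesgue measurable, and it is continuous in the weights.

On $\Omega$ we have $g/p\le1+(g-g_1)/p\le\exp((g-g_1)/p)$, and on $\Omega^c$ we have $g\le p$. So we may take $\Lambda\equiv z^ne^S$, where $z^n\le\exp(Cn\delta^2)$.

Let $\Pi$ be a Poisson process with intensity $nq$. It has exactly $n$ points with probability at least $1/(e\sqrt n)$. Therefore
$$\int e^{2S}q^{(n)}\le e\sqrt n\,Ee^{2S(\Pi)} .$$
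Retain each point $x\in\Pi\cap\Omega$ independently with probability $u(x)/(8p(x))\le1$. The retained points form a Poisson process $\Pi'$ on $\Omega$ with intensity measure $d\mu=nu\,dx/(8z)$. This process is homogeneous on each interval of (2.4)(a). Taking conditional expectations for each fixed $g$, we find $S(\Pi)\le8E(S'(\Pi')\mid\Pi)$. By Jensen's inequality,
$$Ee^{2S(\Pi)}\le Ee^{16S'(\Pi')} .$$

The functions $\varphi_g\equiv g/u$ take values in $[0,1]$ and are monotone on each interval. Since $g$ and $g_1$ have the same integral, (2.4)(b) gives
$$\int(\varphi_g-\varphi_{g_1})\,d\mu=\frac n{8z}\int_{\Omega^c}(g_1-g)\le Cn\delta^2 .$$
Since $(\sqrt g+\sqrt{g'})^2\le4u$ on $\Omega$, we also have $\int(\varphi_g-\varphi_{g'})^2d\mu\le nh^2(g,g')$.

Apply (3.1) with $\theta=32$ independently on each interval, after a reflection where the direction is non-increasing, and add the results. We obtain
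$$S'(\Pi')\le Cn\delta^2+\sup_g(Y_g-Y_{g_1})+V .$$
Here $\log Ee^{32V}\le Ck\log n$, and the process $(32Y_g)$ satisfies the assumptions of (2.2) with $\sigma=C\sqrt n$ and $d\le2\delta$. The Cauchy–Schwarz inequality and the condition $k\log n\le n\delta^2$ complete the proof. ∎

(3.3) THEOREM. *There are constants $c_0>0$ and $C_0\ge1$, depending only on $a$ and $A$, with the following property. Let $f$ be any density, $n\ge3$ and $n\varepsilon^2\ge C_0k\log n$. Suppose that*
$$w(\mathscr H(f,t))\le c_0\sqrt n\,t^2\qquad\text{for all }t\ge\varepsilon .$$
*Then*
$$P_f\big\{g^{(n)}\ge e^{-n\varepsilon^2/8}f^{(n)}\text{ for some }g\in\mathscr H\text{ with }h(f,g)\ge\varepsilon\big\}\le2e^{-n\varepsilon^2/6}.$$

PROOF. Put $c_0\equiv\eta^2$ and $C_0\equiv\eta^{-2}$, where $\eta\le1/3$ will be chosen below. Fix $t\ge\varepsilon$ and put $\delta\equiv\eta t$. Then $n\delta^2\ge k\log n$, and the shell $\{g\in\mathscr H\mid t\le h(f,g)\le2t\}$ has width at most $4\sqrt n\,\delta^2$.

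By (2.1) and (2.4), the shell splits into at most $\exp(Cn\delta^2)$ $(n,\delta)$-blocks. For each of them (2.5) gives $h(f,q)\ge t-C\delta$, and (3.2) gives $\int\Lambda^2q^{(n)}\le\exp(Cn\delta^2)$. By the inequalities of Markov and Hölder,
$$\begin{aligned}P_f\{q^{(n)}\Lambda\ge e^{-nt^2/8}f^{(n)}\}&\le e^{nt^2/12}\int(\Lambda^2q^{(n)})^{1/3}(q^{(n)}f^{(n)})^{1/3}\\&\le e^{nt^2/12}\Big(\int\Lambda^2q^{(n)}\Big)^{1/3}\Big(\int\sqrt{qf}\Big)^{2n/3}\\&\le\exp\big(nt^2/12+Cn\delta^2-nh^2(f,q)/3\big).\end{aligned}$$
The constants $C$ do not depend on $\eta$. If $\eta$ is small enough, the sum over the blocks is therefore at most $e^{-nt^2/6}$. Now sum over $t=2^j\varepsilon$, $j\ge0$, using $n\varepsilon^2\ge9$. ∎

(3.4) COROLLARY. *Under the assumptions of (3.3), every approximate m.l. estimate satisfies*
$$E_fh^2(\hat f_n,f)\le8\inf_{g\in\mathscr H}\mathrm{KL}(f,g)+C\varepsilon^2 .$$

PROOF. Fix $g\in\mathscr H$ with $\mathrm{KL}(f,g)<\infty$, and put $U\equiv\log n+(\log(f^{(n)}/g^{(n)}))_+$. Since $E_f(g^{(n)}/f^{(n)})\le1$, we have $E_fU\le\log n+n\,\mathrm{KL}(f,g)+1$. The likelihood of $\hat f_n$ is at least $e^{-U}f^{(n)}$. For $y\ge\varepsilon^2$, (3.3) applied to $\sqrt y$ gives
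$$P_f\{h^2(\hat f_n,f)>y\}\le P_f\{8U/n>y\}+2e^{-ny/6}.$$
Integration over $y$ yields the assertion. ∎

(3.5) COROLLARY. *Let $0<\alpha<2$. Suppose that, for each $\delta>0$, $\mathscr H$ is covered by at most $\exp(B\delta^{-\alpha})$ balls of radius $\delta$. Then approximate m.l. estimates have maximal risk at most $C'n^{-2/(2+\alpha)}$ on $\mathscr H$, where $C'$ depends only on $k,a,A,B$ and $\alpha$.*

PROOF. By (2.1), $w(\mathscr H(f,t))\le C't^{1-\alpha/2}$. Apply (3.4) with $\varepsilon$ a large multiple of $n^{-1/(2+\alpha)}$. ∎

**4. Rate optimality.** We can now compare m.l. estimates with all other estimates. In the first theorem the true density need not belong to the family.

(4.1) THEOREM. *Let $\mathscr H$ be of type $(k,a,A)$. There is a constant $C$, depending only on $a$ and $A$, such that for all $m\ge3$, all $n\ge Cm$, every approximate m.l. estimate and every density $f$,*
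$$E_fh^2(\hat f_n,f)\le8\inf_{g\in\mathscr H}\mathrm{KL}(f,g)+C\Big(\sum_{j\ge0}2^{j/2}R_{2^jm}(\mathscr H)+\frac{k\log m}m\Big).$$

PROOF. We may assume $\Gamma_m(\mathscr H)<\infty$. Put $\varepsilon^2\equiv C_0\Gamma_m(\mathscr H)$. Since $(\log x)/x$ decreases for $x\ge3$, we have $n\varepsilon^2\ge C_0k\log n$. By (2.7), $w(\mathscr H(f,t))\le C\sqrt m\,t^2$ for $t\ge\varepsilon$. This is at most $c_0\sqrt n\,t^2$ if $n/m$ is large enough. Now apply (3.4). ∎

A family $\mathscr G$ is *invariant* iff it contains, with $g$, all densities $\sigma g(\sigma x+y)$, $\sigma>0$, $y\in\mathbb R$. A nonempty invariant family has no integrable envelope. The next theorem shows that, if it consists of unimodal densities, there are only two possibilities. Either its likelihood is unbounded at every sample, or the risk bound of (4.1) holds on each of its subfamilies.

(4.2) THEOREM. *For a nonempty invariant family $\mathscr G$ of unimodal densities the following assertions are equivalent.*

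(i) $\sup_{g\in\mathscr G}g^{(N)}(\mathbf x)<\infty$ *for some $N$ and some $\mathbf x\in\mathbb R^N$.*

(ii) *There are $a\in(0,1]$ and $B<\infty$ such that each $g\in\mathscr G$ satisfies, for some $\sigma>0$ and $y\in\mathbb R$,*
$$g(x)\le B\sigma(1+\sigma|x-y|)^{-1-a}\qquad(x\in\mathbb R).$$

(iii) *For all sufficiently large $n$, the likelihood is bounded on $\mathscr G$ at every sample of $n$ distinct points.*

*If they hold, there is a constant $C$, depending only on $\mathscr G$, such that for every $\mathscr H\subset\mathscr G$, all $m\ge3$, all $n\ge Cm$ and every approximate m.l. estimate for $\mathscr H$,*
$$\sup_{f\in\mathscr H}E_fh^2(\hat f_n,f)\le C\Big(\sum_{j\ge0}2^{j/2}R_{2^jm}(\mathscr H)+\frac{\log m}m\Big).$$

PROOF. (i) → (ii). The $x_i$ are not all equal, since otherwise rescaling would make the likelihood unbounded. In particular $N\ge2$. Let $g\in\mathscr G$ and $x\ne y$ with $g(y)\ge g(x)>0$. Map the smallest and the largest of the $x_i$ onto $\{x,y\}$ by an increasing affine map. Since $g\ge g(x)$ between $x$ and $y$, invariance gives
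$$|x-y|^Ng(y)g(x)^{N-1}\le B_0, \tag{+}$$
where $B_0$ depends only on the sample and on the supremum in (i).

There are two distinct points at which $0<g<\infty$. If $g(y)$ exceeds both values, we use (+) with $x$ the point farther from $y$. This shows that $\sigma\equiv\sup g$ is finite. Choose $y$ with $g(y)\ge\sigma/2$. If $g(x)\le g(y)$, then (+) gives
$$(\sigma|x-y|)^N(g(x)/\sigma)^{N-1}\le2B_0.$$
If $g(x)>g(y)$, then (+) with the points interchanged gives $\sigma|x-y|\le2B_0^{1/N}$. Together with $g\le\sigma$, this proves (ii) with $a=1/(N-1)$.

(ii) → (iii). Let $d$ be the smallest gap in the sample. At most one point is closer than $d/2$ to $y$. So the likelihood is at most $B^n\sigma^n(1+\sigma d/2)^{-(1+a)(n-1)}$, which is bounded in $\sigma$ if $n\ge1+1/a$.

(iii) → (i) is trivial.

We turn to the risk bound. Constants now depend on $a$ and $B$. Fix $f\in\mathscr H$. An increasing affine change of variable, applied to the data, to $\mathscr H$ and to the estimate, alters neither the risks nor $\mathscr G$. So we may assume that $f$ satisfies (ii) with $\sigma=1$ and $y=0$. Every $g\in\mathscr G$ lies below one of the functions
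$$\psi_{ij}(x)\equiv8B\,2^i(1+|2^ix-j|)^{-1-a},\qquad i,j\in\mathbb Z,$$
namely the one with $2^i\le\sigma<2^{i+1}$ and $j\le2^iy<j+1$.

Put $s_{ij}\equiv2^{|i|}+|j|$. We claim that
$$\int\sqrt{f\psi_{ij}}\le Cs_{ij}^{-a/16}. \tag{++}$$
Let $r\equiv s_{ij}^{1/8}$ and $F\equiv\{x\mid|x|\le r,\ |2^ix-j|\le r\}$. By the Cauchy–Schwarz inequality, the integral over $F^c$ is at most $Cr^{-a/2}$. On $F$ the integrand is at most $C2^{i/2}$, and $F$ has length at most $2r\min\{1,2^{-i}\}$. So the integral over $F$ is at most $Cr2^{-|i|/2}$. If $F$ is not empty, then $|j|\le r(1+2^i)$, whence $s_{ij}\le3r2^{|i|}$ and $r2^{-|i|/2}\le Cs_{ij}^{-5/16}$. This proves (++).

Choose $s_0\ge1$ such that the right side of (++) is at most $e^{-1}s_{ij}^{-a/32}$ whenever $s_{ij}>s_0$. Let $\mathscr H'$ consist of those $g\in\mathscr H$ which lie below some $\psi_{ij}$ with $s_{ij}\le s_0$. It contains $f$ and is of type $(2,a,A)$, with $A$ depending only on $a$ and $B$. Since $\sum s_{ij}^{-3}<\infty$, Markov's inequality gives, for $n\ge96/a$,
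$$P_f\{\hat f_n\notin\mathscr H'\}\le\sum_{s_{ij}>s_0}P_f\{\psi_{ij}^{(n)}\ge f^{(n)}/n\}\le\sqrt n\sum_{s_{ij}>s_0}\Big(\int\sqrt{f\psi_{ij}}\Big)^n\le C\sqrt n\,e^{-n}.$$
Outside this event $\hat f_n$ coincides with an approximate m.l. estimate for $\mathscr H'$. As $\Gamma_m(\mathscr H')\le\Gamma_m(\mathscr H)$ and $h^2\le2$, the assertion follows from (4.1). ∎

(4.3) COROLLARY. *Let $\mathscr H$ be of type $(k,a,A)$, or let it be contained in an invariant unimodal family satisfying (4.2)(i). Let $(r_n)$ be a standard rate. If some sequence of estimates has maximal risk $O(r_n)$ on $\mathscr H$, then so has every sequence of approximate m.l. estimates.*

PROOF. If $\beta>1/2$, then $\Gamma_m(\mathscr H)=O(r_m)$, and we apply (4.1) or (4.2) with $m=\lfloor n/C\rfloor$. For $\beta\le1/2$, note that (2.8) and (3.5) give the maximal risk $O(n^{-\beta'})$ for every $\beta'<2/3$. In the second case they are applied to the families $\mathscr H'$ of the preceding proof, which all have the same type. ∎

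For $s>-1$, the $s$-concave densities form an invariant unimodal family which satisfies (4.2)(i) (Seregin and Wellner [12]). Hence (4.3) applies to *every* family of log-concave densities, and to every family of $s$-concave densities with a fixed $s>-1$. For $s=-1$, a case mentioned as unresolved in [6], the class contains the densities $\frac a2(1+|x|)^{-1-a}$ for all $a>0$. Thus (4.2)(ii) fails, and the likelihood is unbounded at every sample.

We conclude with four examples. For the first two, put $f_0(x)\equiv3/2-x$ and $\zeta(x)\equiv\sin(2\pi x)/(8\pi)$ on $[0,1]$, and let both vanish elsewhere. For $1\le l\le L$ put $\zeta_{L,l}(x)\equiv L^{-1}\zeta(Lx-l+1)$, so that $\int\zeta_{L,l}^2=cL^{-3}$. The densities in these two examples decrease on $[0,1]$ and lie there between $1/2$ and $3/2$. Hence $h$ is equivalent to the $L_2$-distance.

(4.4) EXAMPLE. *The bracketing theorems do not yield (4.3).* Let $\mathscr H$ consist of $f_0$ and all densities $f_0+\sum_{l\in S}\zeta_{L,l}$, where $L=32^i$, $i\ge1$, and $|S|=L^{3/5}$. For given $L$, these lie within $CL^{-6/5}$ of $f_0$. So the metric entropy at radius $\delta$ is $O(\delta^{-1/2}\log(1/\delta))$. By (3.5), approximate m.l. estimates have maximal risk $O(n^{-\beta})$ for every $\beta<4/5$.

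Fix $L$, and consider a bracket containing the density indexed by $S_0$. Each $l\notin S_0$ which is used by another of its members adds at least $cL^{-3}$ to its squared size. If the size is at most $c'/L$, with $c'$ small, all its members therefore take their indices from one set of at most $L/2$ elements. So at least $2^{|S|}$ brackets are needed, and the entropy with bracketing is at least $c\delta^{-3/5}$ for small $\delta$. The bracketing integral condition of [16] then gives nothing better than $n^{-10/13}$.

In the remaining examples $\mathscr H$ consists of one density $f_0$ and a sequence of subfamilies, called levels. The levels are indexed by integers $L$, each chosen sufficiently large in relation to its predecessors. Probabilities refer to $f_0$ unless otherwise stated. If the levels are finite and $n\ge L$, Markov's inequality shows that all earlier levels have likelihood ratio at most $\log n$, with probability tending to one.

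(4.5) EXAMPLE. *The series in (4.1) cannot be replaced by its first term.* Put $\theta\equiv bL^{-3/4}$ with a small constant $b>0$. Let level $L$ consist of the densities
$$f_0+\theta\zeta+\sum_{l\le L}\pm\,\zeta_{L,l},$$
and let $n=L^2$. Put $T_l\equiv\sum_{i\le n}(\zeta_{L,l}/f_0)(X_i)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the largest log-likelihood ratio in level $L$ is at least
$$\sum_l|T_l|-O_P(\theta\sqrt n)-Cn\theta^2 .$$
We have $ET_l^2\ge c/L$ and $ET_l^4\le C/L^2$, whence $E\sum|T_l|\ge c\sqrt L$. Changing one observation alters $\sum|T_l|$ by at most $C/L$, so its variance is bounded. Moreover $n\theta^2=b^2\sqrt L$. For small $b$, the displayed quantity thus exceeds $c\sqrt L/2$ with probability tending to one.

The later levels are uniformly within $1/n$ of $f_0$ and have likelihood ratio at most $e^2$. So every approximate m.l. estimate falls into level $L$ with probability tending to one, and its risk is at least $c\theta^2=c'n^{-3/4}$.

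On the other hand, divide $\mathscr H$ into the single densities of the earlier levels, level $L$, and the rest. Each part has diameter at most $C/L$. Distribution functions from different parts differ by at least $c\theta$ in the supremum norm. By the Dvoretzky–Kiefer–Wolfowitz inequality, $m$ observations identify the part with error probability at most $2e^{-cm\theta^2}$. Hence $R_m(\mathscr H)\le C/n$ for all $m\ge n^{4/5}$.

(4.6) EXAMPLE. *The term $(\log m)/m$ in (4.1) has the right order.* We adapt the moving spike of [11], Example (4.4). Let $f_0\equiv1_{[0,1]}$ and $\theta\equiv(\log L)/(4L)$. Divide $[1/L,2/L)$ into $L^2$ cells $J$ of length $L^{-3}$. Let level $L$ consist of the densities
$$\frac{1_{[0,1+\theta]}+\sqrt L\,1_J}{1+\theta+L^{-5/2}} .$$
They are unimodal and lie below $(1+\sqrt{2/x})1_{[0,2]}(x)$. So $\mathscr H$ is of type $(2,1/2,A)$ for some $A$.

Let $n=L$. With probability tending to $e^{-1}-e^{-2}$, the smallest observation lies in $[1/L,2/L)$. In that case some density of level $L$ has likelihood at least $L^{1/4}/2$, while $f_0$ and the later levels have likelihood at most one. The m.l. estimate therefore has risk at least $c\theta=c'(\log n)/n$.

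Nevertheless $R_n(\mathscr H)\le C/n$ for all $n$. If the sample lies in $[0,1]$, estimate by $f_0$. Otherwise take the last level whose support contains the sample, and a cell of that level with the most observations. This estimate makes no error under $f_0$.

Suppose that the true density is in level $L$. A wrong level costs at most $C\theta$ and has probability at most $e^{-n\theta/4}$. A wrong cell in the right level costs at most $2t/n$, where $t\equiv nL^{-5/2}$. Let $t\ge64$. By the Chernoff bounds, the true cell has at most $t/4$ observations with probability at most $e^{-t/16}$. Some other cell has at least $t/4$ observations with probability at most $L^2(4e/\sqrt L)^{t/4}\le e^{-t/32}$. Both kinds of error thus contribute at most $C/n$ to the risk.

(4.7) EXAMPLE. *Corollary (4.3) fails in the plane,* even for uniformly bounded densities with convex level sets and supports in a fixed disc. Let $D(r)$ be the closed disc of area $r$ about the origin, and let $f_0\equiv(1_{D(4)}+1_{D(1)})/5$. Put $\theta\equiv L^{-4}$. Level $L$ consists of the densities proportional to $1_{D(4+\theta)}+1_K$, where $K$ is the convex hull of $D(1)$ and $L$ points of $D(1+10\theta)$.

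A point of $K\setminus D(1)$ lies in a cap cut from $D(1+10\theta)$ by a tangent of $D(1)$. This cap has diameter at most $C\sqrt\theta$ and must contain one of the $L$ points. So $K\setminus D(1)$ has area at most $CL\theta^{3/2}=CL^{-5}$.

It follows that level $L$ has diameter at most $CL^{-5/2}$ and lies within $CL^{-2}$ of $f_0$. Placing the points on a grid of mesh $c\delta^2$, we cover it by $(C/\delta)^{CL}$ balls of radius $\delta$. The metric entropy of $\mathscr H$ is therefore $O(\delta^{-2/5}\log(1/\delta))$. For any family covered by $N$ balls of radius $\delta$, one has $R_n\le C(\delta^2+(1+\log N)/n)$ (see [9], [2]). Hence
$$R_n(\mathscr H)=O\big(((\log n)/n)^{5/6}\big).$$

Now let $n=L^5$. The annulus $D(1+10\theta)\setminus D(1)$ contains $2L$ observations on average, and at least $L$ with probability tending to one. Then some density of level $L$ has log-likelihood ratio at least $L\log2-L/5-C$. With probability tending to one, the annuli of the later levels are empty, so that these levels have likelihood ratio at most one. The same bound holds for the earlier levels, since they are bounded away from $f_0$ and the law of large numbers holds uniformly over convex sets. Thus every approximate m.l. estimate falls into level $L$ with probability tending to one, and its risk is at least $c\theta=cn^{-4/5}$.

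Example (4.6) uses an unbounded envelope. We have not determined whether the term $(\log m)/m$ can be lowered under the assumptions of (4.2).
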